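# Limits of Instrumental Variable Testability in Linear Non-Gaussian Acyclic Causal Models with Arbitrarily Many Confounders

Claude

*Autonomous unpublished manuscript*

**Abstract:** In linear non-Gaussian acyclic causal models, the IV-GIN condition of Xie et al. can refute a single confounded instrument without knowledge of the number of latent confounders. This paper determines how much bias can escape detection when only $n$ observations are available. We consider an unconditional instrument with a strong first stage and no direct effect on the outcome. We assume that the observed variables have subexponential tails and that the instrument's own noise is bounded away from the Gaussian family. The number of confounders is unrestricted. In this setting, the smallest bias that can be detected uniformly is
$$\exp\{-(\log\log n)^{3/2+o(1)}\}.$$
For the lower bound, we construct an invalid instrument with $O(\log^5 n)$ confounders that no test can distinguish from a valid one. For the upper bound, we show that a cumulant test of the IV-GIN condition attains the same exponent.

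**Keywords:** instrumental variable; non-Gaussianity; latent confounder; minimax testing; Darmois–Skitovich theorem

## 1. Introduction

An instrumental variable (IV) $Z$ identifies the effect of a treatment $X$ on an outcome $Y$ despite unmeasured confounding. If $Z$ itself shares hidden causes with $Y$, the IV estimator is generally biased. For a continuous treatment, this failure cannot be tested without further assumptions [1].

Xie et al. [2] showed that linearity and non-Gaussianity make it testable with a single instrument. Their IV-GIN condition requires $Z$ to be independent of the IV residual. When $Z$ is confounded, its own noise enters the residual with a coefficient proportional to the bias, as in their Equation (7). The Darmois–Skitovich theorem then forces dependence. They stress that this approach, unlike overcomplete independent component analysis, does not need the number of latent confounders.

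Their guarantee is for infinite samples. It leaves open what an analyst can conclude when an instrument passes the test on $n$ observations, and whether a better condition would permit a stronger conclusion.

We answer both questions for an unconditional instrument under Assumptions 1–3 of Section 3.3: subexponential tails, a strong first stage with no direct effect, and uniformly non-Gaussian instrument noise. Write $L=\log\log n$. For large $n$, our contributions are as follows.

1. We construct a valid and an invalid model that no test can distinguish, although the bias in the invalid one is at least $\exp(-L^{3/2}\log^2L)$.
2. We bound the coefficient of a non-Gaussian noise term shared by two nearly independent linear forms. The bound is uniform in the number of other terms.
3. We deduce that a test of the IV-GIN condition detects every bias of at least $\exp(-L^{3/2}/\log^5L)$.

The undetectable bias therefore decays faster than every power of $1/\log n$, but more slowly than $\exp\{-(\log n)^c\}$ for every $c>0$. No other testable condition can improve the exponent $3/2$.

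## 2. Related Work

### 2.1. Tests of Instrument Validity

Silva and Shimizu [3] combined non-Gaussianity with rank constraints to select instruments when at least two are valid. Xie et al. [2] treated a single instrument. Guo et al. [4] extended the residual independence condition to additive nonlinear models and established asymptotic level and consistency. Delbianco [5] tests the exclusion restriction with fourth-order cumulants under a common-factor structure.

Schkoda et al. [6] and Tramontano et al. [7] identify causal effects from cumulants whose order grows with the number of confounders. Xiao et al. [8] prove lower bounds for estimating a rotation in an overcomplete model with a known number of sources. To our knowledge, the published literature contains no minimax detection rate for instrument validity with an unrestricted number of confounders.

### 2.2. Characterization Theorems and Their Stability

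The classical theory is collected in [9]. Stability results such as [10] ask how close to Gaussian the summands of nearly independent linear forms must be. We instead keep one summand away from the Gaussian family and ask how small its coefficient must be.

Our proofs borrow three ideas. Lévy [11] showed that the exponential of a signed jump measure can be a probability law, and Lemma A1(a) is a version of his observation. Moment matching after Gaussian smoothing is a standard route to lower bounds [12]. The reflection argument in Step 4 of Appendix A.4 comes from the quantitative Marcinkiewicz theorems of Michelen and Sahasrabudhe [13] and Dinh et al. [14, Lemma 2.1]. We prove the versions that we need.

## 3. Preliminaries

### 3.1. Notation

Let $\kappa_k(V)$ be the $k$th cumulant of $V$. Let $\kappa_{k,r}(Z,R)$ be the joint cumulant of $k-r$ copies of $Z$ and $r$ copies of $R$. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend at most on the constant $B$ introduced below.

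### 3.2. Instrumental Variable Model

We observe $(Z,X,Y)$. These variables and any finite number of latent variables follow a linear acyclic structural equation model. The noise terms are independent, continuous and non-Gaussian, and their means are arbitrary. The noise term of $Z$ is $\varepsilon_Z$.

**Definition 1 (Valid IV).** *The variable $Z$ is a valid IV for $X\to Y$ if it is d-connected to $X$, and is d-separated from $Y$ once the edge $X\to Y$ is removed.*

This is the criterion of [2] with an empty conditioning set. Let $\alpha$ be the total effect of $Z$ on $X$, and let $\beta$ be the total effect of $X$ on $Y$. Put
$$\beta_{\rm IV}=\frac{\operatorname{Cov}(Z,Y)}{\operatorname{Cov}(Z,X)},\qquad R=Y-\beta_{\rm IV}X .$$
The *bias* is $|\beta_{\rm IV}-\beta|$. The *IV-GIN condition* states that $R$ and $Z$ are independent. A valid IV satisfies it and has zero bias.

### 3.3. Problem Setup

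For $B\ge1$, let $\mathcal M(B)$ be the class of models that satisfy the following assumptions.

**Assumption 1 (Tails).** $\mathbb E\exp(|V-\mathbb EV|/B)\le2$ for $V=Z,X,Y$.

**Assumption 2 (Strength and exclusion).** We have $|\alpha|\ge1/B$ and $|\operatorname{Cov}(Z,X)|\ge1/B$. Every directed path from $Z$ to $Y$ passes through $X$.

**Assumption 3 (Non-Gaussianity).** The law of $\varepsilon_Z$ has Lévy distance at least $1/B$ from every normal law, point masses included.

Assumption 2 sets aside direct effects of $Z$ on $Y$, which IV-GIN cannot detect even with infinite data [2, Section 5.2.2]. The remaining source of bias is confounding of the instrument.

**Definition 2 (Detection boundary).** *Let $\Delta_n(B)$ be the infimum of the numbers $\delta$ for which some test, based on $n$ independent observations, has both of the following properties:*

1. *It rejects with probability at most $1/4$ in every model of $\mathcal M(B)$ in which $Z$ is valid.*
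2. *It rejects with probability at least $3/4$ in every model of $\mathcal M(B)$ with bias at least $\delta$.*

## 4. Lower Bound for All Tests of Instrument Validity

We begin with an example and then state the lower bound. All proofs are in Appendix A.

### 4.1. A Motivating Example

Let $\varepsilon_Z$ and a confounder $U$ have the same law, and let
$$Z=\varepsilon_Z+U,\qquad X=Z+\varepsilon_X,\qquad Y=\beta X+2tU+\varepsilon_Y .$$
The bias is $|t|$, and $R=t(U-\varepsilon_Z)-t\varepsilon_X+\varepsilon_Y$. For $0<r<k$,
$$\kappa_{k,r}(Z,R)=\{t^r+(-t)^r\}\,\kappa_k(U).$$
Thus one confounder removes the terms of first order in $t$ from every joint cumulant.

More confounders might remove the terms of higher order. The obstacle is positivity. For even $r$, cancellation requires cumulants of both signs at many orders, and these must still be the cumulants of probability laws.

### 4.2. Invalid Instruments That Cannot Be Detected

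**Theorem 1 (Lower bound).** *There is an absolute constant $B_0$ such that, for all large $n$, the class $\mathcal M(B_0)$ contains two models with the following properties.*

1. *Each has $O(\log^5n)$ latent variables. In both, $\varepsilon_Z$ has the same law, which does not depend on $n$.*
2. *In the first model, $Z$ is a valid IV.*
3. *The bias in the second model, and the difference between the two causal effects, are at least $\exp(-L^{3/2}\log^2L)$.*
4. *The laws of $n$ observations under the two models have total variation distance at most $1/n$.*

Hence the power of any test against the second model exceeds its size by at most $1/n$.

Informally, the construction cancels $N\asymp\log n$ orders with polynomially many confounders in $N$. Confounder $m$ enters the residual with a coefficient proportional to $m^q$. We can preserve positivity when $q$ is slightly larger than $\sqrt{\log N}$. The coefficients then span a range $N^{O(q)}$, which produces the exponent $3/2$.

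## 5. A Matching Test Based on the IV-GIN Condition

### 5.1. A Quantitative IV-GIN Condition

The next theorem replaces the appeal to the Darmois–Skitovich theorem in [2].

**Theorem 2 (Size of a shared coefficient).** *Let $Z=\sum_ja_j\varepsilon_j$ and $R=\sum_jb_j\varepsilon_j$ be finite sums of independent variables, with $a_0=1$. Suppose that $Z$ and $R$ satisfy the tail bound of Assumption 1, and that $\varepsilon_0$ satisfies Assumption 3. Let $N$ be even and sufficiently large in terms of $B$. If*
$$|\kappa_{k,r}(Z,R)|\le e^{-N}\quad\text{for all even }r,k\text{ with }0<r<k\le N,$$
*then*
$$|b_0|\le\exp\Big\{-\frac{(\log N)^{3/2}}{130\,(\log\log N)^{9/2}}\Big\}.$$

### 5.2. Algorithm and Detection Boundary

The following test uses neither $B$ nor the number of confounders.

**Algorithm 1: Cumulant IV-GIN test**

1. Split the sample into pairs and take differences. This gives $\lfloor n/2\rfloor$ copies of a vector $(\tilde Z,\tilde X,\tilde Y)$.
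2. Let $N$ be the largest even integer not exceeding $(\log n)^{1/3}$.
3. Let $\hat\beta$ be the ratio of the empirical means of $\tilde Z\tilde Y$ and $\tilde Z\tilde X$.
4. Compute $\kappa_{k,r}(\tilde Z,\tilde Y-\hat\beta\tilde X)$ under the empirical distribution, for all even $r,k$ with $0<r<k\le N$.
5. Reject validity if one of these exceeds $e^{-N}/2$ in absolute value.

**Theorem 3 (Upper bound).** *Fix $B$. As $n\to\infty$, the rejection probability of Algorithm 1 tends to zero uniformly over the models of $\mathcal M(B)$ in which $Z$ is valid. It tends to one uniformly over the models of $\mathcal M(B)$ with bias at least $\exp(-L^{3/2}/\log^5L)$.*

Theorems 1 and 3 together give the boundary.

**Corollary 1.** *For every fixed $B\ge B_0$,*
$$\Delta_n(B)=\exp\{-(\log\log n)^{3/2+o(1)}\}.$$

Equivalently, uniform detection of a bias $\delta\to0$ takes $\exp\exp\{(\log(1/\delta))^{2/3+o(1)}\}$ observations.

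## 6. Discussion

*Does passing a validity test justify the usual IV confidence interval?* It does not do so uniformly over $\mathcal M(B_0)$. Suppose that an interval has 95% coverage throughout this class. Under the valid model of Theorem 1, it contains both causal effects with probability at least $0.9-1/n$. On that event its length is at least $\exp(-L^{3/2}\log^2L)$, which is asymptotically far larger than $n^{-1/2}$.

*What do the results not say?* They are asymptotic worst-case statements with large constants, and they do not predict performance on a particular data set. Only $\varepsilon_Z$ is required to be uniformly non-Gaussian. The confounders are non-Gaussian but may be close to Gaussian. The upper bound concerns Algorithm 1, not the kernel test used in [2].

## 7. Conclusions and Further Work

Under Assumptions 1–3, and with no bound on the number of confounders, the detection boundary for the bias of a single instrument is $\exp\{-(\log\log n)^{3/2+o(1)}\}$. The IV-GIN condition suffices to attain this exponent. The powers of $\log L$ in our two bounds do not match. Upper bounds for heavier tails and for conditional instruments also remain open.

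## Appendix A. Proofs

Throughout, $N$ is large and $d=\log N$.

### Appendix A.1. Two Lemmas for Theorem 1

In Appendices A.1 and A.2, products and powers of measures on $\mathbb R$ are convolutions. We identify a measure with its density when it has one. We write $\|\mu\|$ for the total variation norm, $\operatorname{neg}(\mu)$ for the mass of the negative part, and $\gamma_\sigma$ for $\mathcal N(0,\sigma^2)$.

For a finite signed measure $\nu$, let
$$e(\nu)=e^{-\nu(\mathbb R)}\sum_{k\ge0}\nu^k/k! .$$
This measure has total mass one, and $e(\nu+\nu')=e(\nu)e(\nu')$. If $\nu'\ge0$, then $e(\nu')$ is a probability law. Consequently, adding a nonnegative measure to $\nu$ cannot increase $\operatorname{neg}(\gamma_\sigma e(\nu))$.

**Lemma A1.** *Let $P,Q,F$ be finite nonnegative measures on $(0,\infty)$.*

*(a) If $Q+(P+Q)Q\le P^2/8$, then $e(P-Q)\ge0$.*

*(b) If $\|P\|\le2$ and $F\le\sum_{k\ge1}(4N)^{-k}P^k$, then $\operatorname{neg}(e(P-F))\le Ce^{-N}$.*

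*(c) If $s>0$ and $\int e^{sx}F(dx)\le1/2$, then $\operatorname{neg}(\gamma_\sigma e(-F))\le Ce^{-\sigma^2s^2/2}$.*

**Proof.** (a) Put $H=P-Q$. Then $H^2\ge P^2-2PQ\ge\frac34P^2$, so $H+H^2/2\ge0$. We also have $P^2Q\le P^3/8$ and $Q^3\le P^2Q/8$. Hence $H^3\ge P^3-3P^2Q-Q^3\ge0$. Every higher power of $H$ is a product of copies of $H^2$ and $H^3$.

(b) Write $F=\sum_kF_k$ with $0\le F_k\le(4N)^{-k}P^k$. Define measures $\mu_l$ and numbers $g_k\ge0$ by
$$\exp\Big(uP-\sum_{k\ge1}u^kF_k\Big)=\sum_lu^l\mu_l,\qquad \exp\Big(\sum_{k\ge1}(u/4N)^k\Big)=\sum_kg_ku^k .$$
For $l\le N$,
$$\mu_l\ge\frac{P^l}{l!}\Big(1-\sum_{k\ge1}g_kl^k\Big)\ge\frac{P^l}{l!}(2-e^{1/3})\ge0 .$$
Moreover, $\sum_le^l\|\mu_l\|\le C$. The terms with $l>N$ therefore have total norm at most $Ce^{-N}$.

(c) For $y\le\sigma^2s$ and $x>0$, we have $\gamma_\sigma(y-x)\le e^{sx}\gamma_\sigma(y)$. By induction, $\gamma_\sigma F^k\le2^{-k}\gamma_\sigma$ on $(-\infty,\sigma^2s]$. Since $e^{1/2}<2$, the density of $\gamma_\sigma e(-F)$ is nonnegative there. Markov's inequality with the weight $e^{sy}$ bounds the remaining variation by $Ce^{-\sigma^2s^2/2}$. □

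For integers $q\ge2$ and $1\le i\le N$, define the Lagrange polynomials
$$\Lambda_i(z)=\frac{z^q}{i^q}\prod_{1\le l\le N,\ l\ne i}\frac{z^q-l^q}{i^q-l^q}.$$
Interpolation in the variable $z^q$ gives
$$\sum_{i=1}^N\Lambda_i(z)\,i^{qr}=z^{qr}\qquad(1\le r\le N).\tag{A1}$$

**Lemma A2.** *If $0<z\le N$ and $|z-i|\ge1/11$, then*
$$e^{-qz}|\Lambda_i(z)|\le\exp\Big(-qi-\frac q{500i}+\frac{7i}q\Big).$$
*If $0<z<1$, then $|\Lambda_i(z)|\le(ez)^q\exp(-qi+7i/q)$.*

**Proof.** Let $T(z)=e^{-z}z^{\lfloor z\rfloor+1}/\lfloor z\rfloor!$, which is continuous. The bound $|z^q-l^q|\le\max(z,l)^q$ gives
$$e^{-qz}|\Lambda_i(z)|\le e^{-qi}\,\Gamma_i\Big[\frac{T(z)}{T(i)}\min(1,i/z)\Big]^q,\qquad \Gamma_i=\prod_{l\ne i}\Big(1-\frac{\min(i,l)^q}{\max(i,l)^q}\Big)^{-1}.$$
Since $\min(i,l)/\max(i,l)\le(1+|l-i|/i)^{-1}$,
$$\log\Gamma_i\le-2i\int_0^\infty\log\big(1-(1+u)^{-q}\big)\,du=2i\sum_{k\ge1}\frac1{k(qk-1)}\le\frac{7i}q .$$

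The function $T$ is increasing, with logarithmic derivative $i/z-1$ on $(i-1,i)$. The function $T(z)/z$ is decreasing, with logarithmic derivative $i/z-1$ on $(i,i+1)$. Integrating over an interval of length $1/11$ next to $i$ bounds the bracket by $e^{-1/(484i)}$. This proves the first claim.

The second claim follows from $T(i)\ge1/e$ and $T(z)=ze^{-z}$ for $z<1$. □

### Appendix A.2. Proof of Theorem 1

**Proof.** Fix $p\in(1,1.1]$ close enough to $1$ for (A7) below. Then fix $A\ge40$ such that $y^p+A\ge40y$ for all $y\ge0$. Both are absolute constants. Set
$$N=\lceil3\log n\rceil,\qquad q=\lceil\sqrt d\,\log d\rceil,\qquad M=\lceil Ad/q\rceil,$$
$$m_0=q^4,\qquad j_*=m_0\lceil e^M\rceil,\qquad J=N^4,\qquad \ell=2NJ .$$
Then $M\to\infty$, $M=o(q)$ and $q/(M\log q)\to\infty$.

**Step 1: Signed jump measures with exact cancellation.** For $x>0$, put $j(x)=j_*/x^p$. When discussing source $m\in\{1,\dots,\ell\}$, write $z=m/j(x)$. Let
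$$\mathcal Z=\{z\in(0,M):\operatorname{dist}(z,\mathbb Z)\ge1/10\},\qquad \omega(x)=x^{-1}e^{-2dx}.$$
Define the nonnegative densities
$$P_1=\mathbf 1_{[1,3]},\qquad P_m=m_0^{-1}\mathbf 1_{[1,3]}\quad(2\le m<m_0),$$
$$P_m(x)=\omega(x)e^{-qz}\,\mathbf 1\{z\in\mathcal Z,\ j(x)\le J\}\quad(m\ge m_0).$$

Let $I(x)$ be the set of integers in $[j(x),(1+q^{-2})j(x)]$. If $P_m(x)\ne0$ for some $m\ge m_0$, then $j(x)\ge q^3$, and so $|I(x)|\ge j(x)/(2q^2)$.

For each $m$ and $x$ with $P_m(x)\neq 0$, and each $i\le N$, make the following corrections.

- If $m<m_0$, add $-P_m(x)\Lambda_i(m/j_*)$ to the density of source $ij_*$.
- If $m\ge m_0$, add $-P_m(x)\Lambda_i(m/j)/|I(x)|$ to the density of source $ij$, for every $j\in I(x)$.

All corrected indices lie in $[q^3,\ell]$. Let $\nu_m$ be $P_m$ plus the corrections it receives. These measures have compact support, and $\nu_1=P_1$. By (A1),
$$\sum_{m=1}^\ell m^{qr}\nu_m=0\qquad(1\le r\le N).\tag{A2}$$

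We claim that $|\nu_m-P_m|\le Q_m+F_m$, where
$$Q_m(x)=\omega(x)\,q^5e^{-qz-q/(500z)}\,\mathbf 1\{1\le z\le M-0.9\},\tag{A3}$$
$$F_m(x)=\omega(x)\,e^{-q(z+M)/5}\,\mathbf 1\{z\ge1\}.\tag{A4}$$

Consider first the corrections of the second kind. At most $Mj(x)$ sources send one, and each argument of $\Lambda_i$ is at distance at least $1/11$ from $\mathbb Z$. By Lemma A2, a pair $(i,j)$ contributes at most
$$2Mq^2\,\omega(x)\exp\big(-qi-q/(500i)+7i/q\big).$$
The receiving source has $i\le z\le i(1+q^{-2})$, and it is reached by at most $z$ pairs. Hence the pairs with $i<M$ contribute at most $Q_m$. Those with $i\ge M$ contribute at most $F_m/2$.

By the second part of Lemma A2, the corrections of the first kind at source $ij_*$ total at most $2e^{q-qM-(q-1)i}$. There we have $i\le z\le4i$ and $\omega(x)\ge e^{-6d}/3\ge e^{-qM/2}/3$. These corrections are therefore also at most $F_m/2$, which proves the claim.

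**Step 2: Positivity.** Let $\sigma_1^2=1$ and $\sigma_m^2=1/\ell$ for $m\ge2$. Put $\mu_m=\gamma_{\sigma_m}e(\nu_m)$. The measure $\mu_1$ is a fixed non-Gaussian probability law. We show that
$$\operatorname{neg}(\mu_m)\le Ce^{-N}\qquad(m\ge2).\tag{A5}$$
It suffices to do so with $P_m-Q_m-F_m$ in place of $\nu_m$.

We use an elementary bound. If a nonnegative density $f$ is at least $\epsilon$ on $[a,3a]$, and $v\ge3a$, then
$$f^k(v)\ge \epsilon^k(a/2)^{k-1}\quad\text{for }k=\lceil v/(2.5a)\rceil\le v/a.\tag{A6}$$
Indeed, $v/k\in[1.5a,2.5a]$. It is enough to integrate over the region where the $l$th partial sum is within $a/4$ of $lv/k$ for each $l<k$.

*Case 1: $2\le m<m_0$.* The function $Q_m+F_m$ vanishes for $x<3$ and is at most $e^{-2dx}$. For $x\ge3$, (A6) gives a $k$ with
$$(4N)^{-k}P_m^k(x)\ge(8Nm_0)^{-x}\ge e^{-2dx}.$$
Lemma A1(b) applies.

*Case 2: $m>J/10$.* Put $s=(m/j_*)^{1/p}$, so that $sx=z^{1/p}$. By (A3) and (A4), $\int e^{sx}(Q_m+F_m)\,dx\le1/2$. Since $j_*=N^{o(1)}$ and $8/p>7$, we have $\sigma_m^2s^2\ge2N$. Lemma A1(c) applies.

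*Case 3: $m_0\le m\le J/10$.* The restriction $j(x)\le J$ in $P_m$ is now inactive. We apply Lemma A1(a) to $P_m/2-Q_m$ and Lemma A1(b) to $P_m/2-F_m$. Note that $\|P_m\|\le2$.

The required convolution inequalities are invariant under rescaling of $x$ and under multiplication of all densities by $e^{2dx}$. We therefore remove the exponential factor of $\omega$ and use the variable $v=z^{1/p}$. Denote the resulting versions of $P_m/2$, $Q_m$ and $F_m$ by $P$, $Q$ and $F$. In particular,
$$P(v)=(2v)^{-1}e^{-qv^p}\mathbf 1\{v^p\in\mathcal Z\}.$$

We first show that, for $s\ge1$ with $(s/2)^p\le M-0.4$,
$$P^2(s)\ge q^{-5}\exp\Big(-2q(s/2)^p-\frac q{1000s^p}\Big).\tag{A7}$$
Put $w=s/2$. If $\operatorname{dist}(w^p,\mathbb Z)\ge0.2$, let $h=0$. Otherwise $w^p$ is within $0.2$ of an integer in $[1,M-1]$, and we let $h=1/(2pw^{p-1})$. In the latter case, Taylor's formula gives
$$(w\pm h)^p=w^p\pm\tfrac12+O\big((p-1)/w^p\big),$$
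with an absolute implied constant.

Choose $p$ so close to $1$ that, in both cases, the two numbers $(w\pm h)^p$ lie in $(0,M)$ at distance at least $0.2$ from $\mathbb Z$, and their sum is at most $2w^p+1/(1000s^p)$. Changing $h$ by at most $q^{-2}$ changes each number by at most $1/q$. Integrating over these values of $h$ proves (A7).

Now let $v$ lie in the support of $Q$, and let $u$ be zero or lie in the support of $P+Q$. By convexity, $s=u+v$ satisfies $2(s/2)^p\le u^p+v^p\le2M-0.9$. Since $s\ge v\ge 1$, (A7) gives
$$e^{-qu^p}Q(v)\le q^{10}e^{-q/(1000M)}P^2(u+v).$$
The density $P+Q$ is at most $2q^5e^{-qu^p}$ and is supported in $[0,M]$. Therefore
$$Q+(P+Q)Q\le3q^{16}e^{-q/(1000M)}P^2\le P^2/8 .$$
This is the hypothesis of Lemma A1(a).

Finally, put $a=(d/q)^{1/p}\ge2$. By (A7), $P^2\ge N^{-5}$ on $[1,3a]$. On this interval,
$$F\le N^{-A/5}\le(4N)^{-2}P^2 .$$
For $v>3a$, (A6) applied to $P^2$ gives a $k$ with
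$$(4N)^{-2k}P^{2k}(v)\ge N^{-8v/a}\ge N^{-((v/a)^p+A)/5}\ge F(v).$$
This is the hypothesis of Lemma A1(b), and (A5) follows.

**Step 3: The sources and their tails.** Let $\xi_m,\xi_m'$, $m\le\ell$, be independent variables, where $\xi_m$ and $\xi_m'$ have the normalized positive part of $\mu_m$ as their law. If one of these laws is normal, mix in the uniform law on $[-1,1]$ with weight $e^{-N}$.

Apart from the densities $P_m$ with $m<m_0$, each $|\nu_m|$ is at most $\omega(x)q^6e^{-qz/5}\mathbf 1\{z\ge1/10\}$. The integral of $x^2e^x$ against this bound is at most $(j_*/m)^{2/p}e^{-q/100}$. Since $j_*=e^{o(q)}$ and $2/p>1$,
$$\max_m\int e^x\,d|\nu_m|\le C,\qquad\sum_m\int x^2e^x\,d|\nu_m|\le C .$$

It follows that $|\mu_m|\le C\gamma_{\sigma_m}e(|\nu_m|)$. The compound Poisson moment formulas then give
$$\max_m\int e^{|y|}\,d|\mu_m|\le C,\qquad \sum_m\mathbb E\,\xi_m^2e^{|\xi_m|}\le C .$$
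For $|s|\le1$, we have $\mathbb Ee^{s(\xi-\mathbb E\xi)}\le\exp(\mathbb E\,\xi^2e^{|\xi|})$. Thus every linear combination of the sources with coefficients in $[-1,1]$ satisfies the tail bound of Assumption 1 with an absolute constant.

**Step 4: Approximate independence.** Put $t=\ell^{-q-1}/N$ and $\theta_m=tm^q$, so that $\sum_m\theta_m\le1/N$. Let
$$Z=\sum_m(\xi_m+\xi_m'),\qquad S=\sum_m\theta_m(\xi_m-\xi_m'),\qquad v_0=2\sum_m\sigma_m^2\theta_m^2 .$$
Let $\mu$ be the signed product measure with two factors $\mu_m$ for each $m$. By (A5), it is within $C\ell e^{-N}$ of the joint law of the sources.

The two copies of each source cancel the Gaussian cross terms. Together with (A2), this gives, for real $u$ and as $w\to0$,
$$\int e^{\mathrm iuZ+wS}d\mu=\Big(\int e^{\mathrm iuZ}d\mu\Big)\exp\{v_0w^2/2+O(w^{N+1})\}.$$
Let $G$ be an independent standard normal variable. By uniqueness of Fourier transforms, for every Borel set $E$ and every $r\le N$,
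$$\int_{\{Z\in E\}}S^r\,d\mu=\mu(Z\in E)\,\mathbb E(\sqrt{v_0}\,G)^r.\tag{A8}$$

Expand the normal density $\gamma_1(y-s)$ in $s$ through order $N$. Since $\|\gamma_1^{(k)}\|_{L^1}\le\sqrt{k!}$, the remainder has $L^1(dy)$ norm at most $|s|^{N+1}/\sqrt{(N+1)!}$. Jensen's inequality and Step 3 give
$$\int|S|^{N+1}\,d|\mu|\le C(2/N)^{N+1}(N+1)! .$$
The same bound holds for $\mathbb E|\sqrt{v_0}G|^{N+1}$.

Apply the expansion with $s=S$ and with $s=\sqrt{v_0}G$. The polynomial terms agree by (A8), and both remainders are at most $e^{-N}$. Under the actual law of the sources, we obtain
$$\big\|\mathcal L(Z,S+G)-\mathcal L(Z)\otimes\mathcal N(0,1+v_0)\big\|\le C\ell e^{-N}.\tag{A9}$$

**Step 5: The causal models.** Let $V_1,V_2,V_3$ be further independent variables, uniform on $[-1,1]$. In both models, $\varepsilon_Z=\xi_1$, the other sources are latent parents of $Z$, and $X=Z+V_1+V_2$.

In the valid model, $\varepsilon_X=V_2$, the variable $V_1$ confounds $X$ and $Y$, and
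$$Y=X+tV_1+\big(\sqrt{1+v_0}\,G+V_3\big).$$
In the invalid model, $\varepsilon_X=V_1$, the variable $V_2$ confounds $X$ and $Y$, and
$$Y=(1+t)X+(S-tZ)-tV_2+(G+V_3).$$
Since $\theta_1=t$, the term $S-tZ$ is a combination of latent parents of $Z$ only. Thus $Z$ has no direct effect on $Y$.

Both models lie in $\mathcal M(B_0)$ for an absolute $B_0$. Indeed, Step 3 gives the tail bounds, $\alpha=1$, $\operatorname{Cov}(Z,X)\ge1$, and $\varepsilon_Z$ has a fixed non-Gaussian law.

The second outcome equation can be written as $Y=X+tV_1+(S+G)+V_3$. By (A9), the laws of the two samples are at distance at most $Cn\ell e^{-N}\le1/n$.

The causal effects are $1$ and $1+t$. In the invalid model, $\beta_{\rm IV}=1+\operatorname{Cov}(Z,S)/\operatorname{Var}Z$. The centered fourth moments are bounded, so (A9) and the Cauchy–Schwarz inequality give $|\operatorname{Cov}(Z,S)|\le C(\ell e^{-N})^{1/2}=o(t)$. The bias is therefore at least $t/2$.

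Finally, $\log(2/t)=O(qd)=O(L^{3/2}\log L)$, and each model has $2\ell=O(\log^5n)$ latent variables. □

### Appendix A.3. A Lemma for Theorem 2

We use four classical facts.

- *Carathéodory's inequality.* If $f=\sum_{k\ge1}f_kz^k$ is analytic on $|z|\le r$ and $\operatorname{Re}f\le H$ there, then $|f_k|r^k\le2H$.
- *Harnack's gradient bound.* A nonnegative harmonic function $g$ on a planar domain $\Omega$ satisfies $|\nabla g(z)|\le2g(z)/\operatorname{dist}(z,\partial\Omega)$.
- *Marcinkiewicz's theorem* [9]. A law whose characteristic function is the exponential of a polynomial is normal, possibly degenerate.
- *Cramér's theorem* [9]. Independent summands of a normal variable are normal, possibly degenerate.

For a power series $f$, write $\|f\|_\rho=\sum_k|f_k|\rho^k$.

**Lemma A3.** *Let $N$ be even and large, and let $N^{-1/5}\le\eta\le1/10$. Let $W_j$ be finitely many independent symmetric variables whose moment generating functions exist near zero. Let $K_j$ be the Taylor polynomial of degree $N$ of $\log\mathbb Ee^{zW_j}$. Suppose that $\|\sum_jK_j\|_\rho\le N^{1/5}$. Then there are $e_j\ge0$ with $\sum_je_j\le1$ such that*
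$$\operatorname{Re}K_j(z)\le K_j(x)+e_j\quad\text{whenever }|z|\le\rho e^{-2\eta}\text{ and }|\operatorname{Re}z|\le x\le\rho e^{-2\eta}.$$

**Proof.** Rescale so that $\rho=1$. Put $H=N^{1/5}$, $K=\sum_jK_j$ and $W=\sum_jW_j$.

Let $p_j$ and $p_{-j}$ be the Taylor polynomials of degree $N$ of the moment generating functions of $W_j$ and $W-W_j$. Put $\pi_j=p_j(1)-1$. By symmetry, all moments are nonnegative. The moment generating function of $W$ agrees with $e^K$ through order $N$. Hence
$$p_j(1)\le e^H,\qquad p_{-j}(1)\le e^H,\qquad\sum_j\pi_j\le e^H .$$

The functions $p_jp_{-j}$ and $e^K$ also agree through order $N$. On $|z|\le e^{-\eta}$, they differ by at most $2e^{2H-\eta N}$, while $|e^K|\ge e^{-H}$. So $|p_j|\ge e^{-2H}/2$ there, and $\log p_j$ is analytic with real part at most $\pi_j$. Carathéodory's inequality gives
$$|\log p_j-K_j|\le2\pi_je^{-\eta N}/\eta\qquad(|z|\le e^{-2\eta}).$$

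Let $\Phi_j$ be the moment generating function of $W_j\mathbf 1\{|W_j|\le N\}$. The $k$th coefficients of $\Phi_j$ and $p_j$ differ by at most
$$N^{k-N}\,\mathbb EW_j^N/k!\le\pi_j\,N!\,N^{k-N}/k! .$$
The factor $N!\,N^{k-N}/k!$ is at most $1$ for all $k$, and at most $e^{-N/20}$ for $k\le N/2$. Thus $|\Phi_j-p_j|\le\pi_j(Ne^{-N/20}+e^{-\eta N}/\eta)$ on $|z|\le e^{-2\eta}$.

Combining these estimates gives $\big|\operatorname{Re}K_j-\log|\Phi_j|\big|\le\pi_je^{-\sqrt N}$ on that disc. Symmetry gives $|\Phi_j(z)|\le\Phi_j(x)$ whenever $|\operatorname{Re}z|\le x$. The lemma follows with $e_j=2\pi_je^{-\sqrt N}$. □

### Appendix A.4. Proof of Theorem 2

**Proof.** Put $\delta=|b_0|$. We may assume that $\delta>0$. Set
$$D=d/\log^3d,\qquad V=D^2,\qquad\lambda=D^{-1/2}.$$

**Step 1: Normalization.** Assumption 3 bounds $\operatorname{Var}\varepsilon_0$ from below, so $\delta\le C$. We also have
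$$|\kappa_k(\varepsilon_0)|\ge c\quad\text{for some even }k\in[6,C].\tag{A10}$$
To see this, note that $\varepsilon_0$ inherits the tail bound of $Z$ by Jensen's inequality. If (A10) failed, a sequence of admissible centered laws would converge to a law whose even cumulants of order at least six all vanish. By Marcinkiewicz's theorem, its symmetrization would be normal. By Cramér's theorem, so would the law itself. This contradicts Assumption 3.

Discard the indices with $a_jb_j=0$, since they do not contribute to mixed cumulants. Let $s_j=\max(|a_j|,|b_j|)$ and $\xi_j=r_0s_j(\varepsilon_j-\varepsilon_j')$, where primes denote independent copies. Replace $(a_j,b_j)$ by $(|a_j|,|b_j|)/s_j$. For a small constant $r_0\le1$,
$$\sum_j(\mathbb E\cosh\xi_j-1)\le\mathbb E\cosh\big(r_0(Z-Z')\big)+\mathbb E\cosh\big(r_0(R-R')\big)-2\le\tfrac12 .$$

On $|z|\le1$, we then have $|\log\mathbb Ee^{z\xi_j}|\le2(\mathbb E\cosh\xi_j-1)$. Put $c_{j,k}=\kappa_k(\xi_j)/k!$. Cauchy's estimate and the hypothesis give
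$$\sum_j|c_{j,k}|\le1,\qquad\Big|\sum_jc_{j,k}a_j^{k-r}b_j^r\Big|\le\frac{2e^{-N}}{k!}.\tag{A11}$$
The first bound holds for all $k$, and the second for even $0<r<k\le N$.

**Step 2: An identity from Poisson summation.** Let $y_j=\log(b_j/a_j)$, and define
$$\varphi_j(w)=\log a_j+wy_j-V(w-\lambda)^2/2 .$$
This function is maximal at $\lambda_j=\lambda+y_j/V$. Put $h_j=e^{\varphi_j(\lambda_j)}$. For $w\in[0,1]$, we have $\varphi_j(w)\le-V(w-\lambda)^2/2$.

Call $j$ *central* if $|\lambda_j-\lambda|\le\lambda/2$. A central index has $h_j\le1$. For a noncentral index, the maximum of $\varphi_j$ on $[0,1]$ occurs at distance at least $\lambda/2$ from $\lambda$. That maximum is therefore at most $-D/8$.

Fix an even $k\le N$. Multiply the second sum in (A11) by $e^{-V(r-\lambda k)^2/(2k)}$, and sum over even $r\in(0,k)$. Source $j$ receives the weight $\sum_re^{k\varphi_j(r/k)}$.

The noncentral sources contribute at most $ke^{-kD/8}$ in absolute value. For a central source, extending the sum to all $r\in2\mathbb Z$ adds a Gaussian tail of at most $4e^{-kD/8}$ to its weight. Poisson summation gives
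$$\sum_{r\in2\mathbb Z}e^{k\varphi_j(r/k)}=\sqrt{\frac{\pi k}{2V}}\;h_j^k\sum_{m\in\mathbb Z}\zeta_{j,m}^k,\qquad\zeta_{j,m}=\exp\Big(-\frac{\pi^2m^2}{2V}+\mathrm i\pi m\lambda_j\Big).$$

From now on, sums over $j$ include only central indices. Define
$$K_j(z)=\sum_{k\le N}c_{j,k}h_j^kz^k,\qquad K=\sum_jK_j .$$
These polynomials are real and even, and they vanish at zero. By (A11), $|K|\le1$ on $|z|\le1/2$. The preceding calculation shows that
$$K(z)=-\sum_j\sum_{m\ne0}K_j(\zeta_{j,m}z)+E(z),\tag{A12}$$
where the coefficients of the polynomial $E$ satisfy
$$|E_k|\le D\{2ke^{-N}/k!+(k+4)e^{-kD/8}\}.$$
In particular, $\|E\|_{e^{D/10}}\le1$.

For $m\ne0$, we have
$$|\zeta_{j,m}|\le e^{-4/V},\qquad|\operatorname{Re}\zeta_{j,m}|\le1-\frac1{2D},\qquad\sum_{m\ne0}|\zeta_{j,m}|\le D.\tag{A13}$$
For the middle bound, if $|m|\le1/(3\lambda)$, the angle $\pi|m|\lambda_j$ lies in $[\pi\lambda/2,\pi/2]$. Otherwise the modulus is at most $e^{-\pi^2/(18D)}$.

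**Step 3: A growth inequality.** Let $A(\rho)=\sum_j\|K_j\|_\rho$. Let $\rho$ be the largest number not exceeding $e^{D/20}$ for which $A(\rho)\le N^{1/10}$. We will show that $\rho=e^{D/20}$.

By (A12) and (A13),
$$\|K\|_{\rho e^{3/V}}\le1+e^{3/V}DA(\rho)\le N^{1/5}.$$
Apply Lemma A3 with $\eta=1/V$, and put $\bar\rho=\rho e^{1/V}$. We obtain $e_j\ge0$ with $\sum_je_j\le1$ and
$$\operatorname{Re}K_j(z)\le K_j(x)+e_j\qquad(|z|\le\bar\rho,\ |\operatorname{Re}z|\le x\le\bar\rho).\tag{A14}$$
Taking $z=0$ shows that $K_j(x)+e_j\ge0$.

Fix $0<s\le\bar\rho$. Put $x=s(1-1/(4D))$ and $\Omega=\{|z|<s,\ |\operatorname{Re}z|<x\}$. The function $g_j=K_j(x)+e_j-\operatorname{Re}K_j$ is nonnegative and harmonic on $\Omega$.

This domain is convex and contains the disc of radius $s/2$. Hence a point of $\tau\Omega$ is at distance at least $(1-\tau)s/2$ from $\partial\Omega$. Integrating Harnack's bound along rays shows that, on $(1-1/V)\Omega$,
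$$g_j\le V^4g_j(0),\qquad |\nabla g_j|\le4V^5g_j(0)/s .$$

By (A13), every point $s\zeta_{j,m}$ with $m\ne0$ lies in $(1-1/V)\Omega$. Thus
$$-\operatorname{Re}K_j(s\zeta_{j,m})\le4V^5|\zeta_{j,m}|\,(K_j(x)+e_j).$$
Substituting into (A12) yields
$$K(s)+2\le D^{12}\Big\{K\Big(s\big(1-\tfrac1{4D}\big)\Big)+2\Big\}\qquad(0<s\le\bar\rho).\tag{A15}$$

**Step 4: A bound at a smaller radius.** Put $u=\bar\rho/d^2$. We claim that
$$K(u/8)\le C(1+u)^5.\tag{A16}$$
This is clear if $u\le1$, so let $u>1$. Write $v(x,y)=\operatorname{Re}K(x+\mathrm iy)$.

For $0<w\le u$, consider the harmonic function $v(x,y)-v(x,2w-y)$ on the rectangle $|x|\le\bar\rho/2$, $0\le y\le w$. It is zero on the top side. It is at least $-1$ on the bottom side by (A14), and at least $-2N$ on the vertical sides. By the maximum principle, it is everywhere at least
$$-1-4N\,\frac{\cosh(x/u)\cos(y/u)}{\cosh(d^2/2)}.$$
Since $v$ is even in $y$, it follows that
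$$v(x,y')\le v(x,y)+2\qquad(|x|\le u,\ |y|\le y'\le u).\tag{A17}$$

Hence $g(x,y)=v(x,y)-v(x,y+1/4)+2$ is nonnegative and harmonic on the rectangle $|x|\le u$, $-1/8\le y\le u-1/4$. Also $g(0,0)\le3$.

For $|x|\le u/4$ and $0\le y\le u/4$, integrate Harnack's bound along the polygon through $(0,0)$, $(0,u/4)$, $(x,u/4)$ and $(x,y)$. Each vertical segment changes $\log g$ by at most $2\log(2u+1)$, and the horizontal segment changes it by at most $2$. Thus $g(x,y)\le Cu^4$.

Summing in vertical steps of $1/4$ and using (A17), we get
$$v(x,y)\ge K(x)-Cu^5\qquad(|x|,|y|\le u/4).$$
The mean of $v$ on the circle of radius $u/4$ is zero. By (A14), $K(x)\ge-1$ on the whole circle, and $K(x)\ge K(u/8)-1$ on the two thirds of it where $|x|\ge u/8$. This proves (A16).

**Step 5: Conclusion.** Starting at $\bar\rho$, we reach a radius below $u/8$ after $O(D\log d)$ applications of (A15). By (A14) and (A16),
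$$K(\bar\rho)+2\le\exp\{O(D\log^2d)\}=N^{o(1)}.$$
Carathéodory's inequality and (A14) give $A(\rho)\le2V(K(\bar\rho)+1)=N^{o(1)}$. Since $A$ is continuous, the definition of $\rho$ forces $\rho=e^{D/20}$.

Recall that $y_0=\log\delta\le C$. If the index $0$ is noncentral, then $y_0<-D^{3/2}/2$, and the theorem follows.

If it is central, take $k$ from (A10). Carathéodory's inequality at radius $u/8$ gives
$$c\,(h_0u/8)^k\le2(K_0(u/8)+e_0)\le2(K(u/8)+1)\le Cu^5 .$$
Since $k\ge6$, we get $h_0\le Cu^{-1/6}$. On the other hand, $h_0\ge e^{\varphi_0(\lambda)}\ge c\,\delta^\lambda$ and $u\ge e^{D/20}/d^2$. Therefore $\delta^\lambda\le e^{-D/130}$ for large $N$. Equivalently, $\delta\le\exp(-D^{3/2}/130)$. □

### Appendix A.5. Proof of Theorem 3

**Proof.** Assumptions 1 and 2 give $|\beta_{\rm IV}|\le C$. Hence $R$ satisfies the tail bound with a constant that depends only on $B$.

The moments of $(\tilde Z,\tilde X,\tilde Y)$ of order at most $2N$ are bounded by $N^{CN}=n^{o(1)}$. By Chebyshev's inequality and a union bound, all empirical moments of order at most $N$ are within $n^{-1/4}$ of their expectations, with probability tending to one uniformly over $\mathcal M(B)$. We work on this event. On it, $|\hat\beta-\beta_{\rm IV}|\le Cn^{-1/4}$.

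Each cumulant in Algorithm 1 is a polynomial in $\hat\beta$ and these moments. Its degree is at most $2N$, and the absolute values of its coefficients sum to at most $N^{CN}$. It therefore differs from its population value $2\kappa_{k,r}(Z,R)$ by at most
$$e^{CN^2\log N}n^{-1/4}<e^{-N}/2 .$$

If $Z$ is valid, all population values vanish, and the test accepts.

Conversely, if the test accepts, then the hypothesis of Theorem 2 holds with $\varepsilon_0=\varepsilon_Z$. By Assumption 2, the coefficient of $\varepsilon_Z$ in $R$ is $\alpha(\beta-\beta_{\rm IV})$, with $|\alpha|\ge1/B$. Since $\log N\sim L/3$, Theorem 2 gives
$$|\beta_{\rm IV}-\beta|<\exp(-L^{3/2}/\log^5L)$$
for large $n$. □

## References

1. Gunsilius, F.F. Nontestability of instrument validity under continuous treatments. *Biometrika* **2021**, *108*, 989–995.
2. Xie, F.; He, Y.; Geng, Z.; Chen, Z.; Hou, R.; Zhang, K. Testability of instrumental variables in linear non-Gaussian acyclic causal models. *Entropy* **2022**, *24*, 512.
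3. Silva, R.; Shimizu, S. Learning instrumental variables with structural and non-Gaussianity assumptions. *J. Mach. Learn. Res.* **2017**, *18*, 1–49.
4. Guo, X.; Li, Z.; Huang, B.; Zeng, Y.; Geng, Z.; Xie, F. Testability of instrumental variables in additive nonlinear, non-constant effects models. *arXiv* **2024**, arXiv:2411.12184.
5. Delbianco, F. Testing the exclusion restriction with a single instrument: Identification through fourth-order cumulants under latent confounding. *arXiv* **2026**, arXiv:2603.13505.
6. Schkoda, D.; Robeva, E.; Drton, M. Causal discovery of linear non-Gaussian causal models with unobserved confounding. *arXiv* **2024**, arXiv:2408.04907.
7. Tramontano, D.; Kivva, Y.; Salehkaleybar, S.; Drton, M.; Kiyavash, N. Causal effect identification in lvLiNGAM from higher-order cumulants. In *Proceedings of the International Conference on Machine Learning*, 2025.
8. Xiao, W.; Fang, Y.; Chen, H.; Jia, S.; Calhoun, V.D.; Bi, Y. Identifiable but hard to estimate: Rotation in equally spaced overcomplete ICA. *arXiv* **2026**, arXiv:2611.11852.
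9. Kagan, A.M.; Linnik, Y.V.; Rao, C.R. *Characterization Problems in Mathematical Statistics*; Wiley: New York, NY, USA, 1973.
10. Mahvari, M.M.; Kramer, G. Stability of Bernstein's theorem and soft doubling for vector Gaussian channels. *arXiv* **2022**, arXiv:2212.04484.
11. Lévy, P. Sur les exponentielles de polynômes et sur l'arithmétique des produits de lois de Poisson. *Ann. Sci. Éc. Norm. Supér.* **1937**, *54*, 231–292.
12. Wu, Y.; Yang, P. Polynomial methods in statistical inference: Theory and practice. *Found. Trends Commun. Inf. Theory* **2020**, *17*, 402–586.
13. Michelen, M.; Sahasrabudhe, J. Central limit theorems and the geometry of polynomials. *arXiv* **2019**, arXiv:1908.09020.
14. Dinh, T.-C.; Ghosh, S.; Tran, H.-S.; Tran, M.-H. Quantitative Marcinkiewicz's theorem and central limit theorems: Applications to spin systems and point processes. *arXiv* **2021**, arXiv:2107.08469.
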